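# Gaussian Approximation for the Two-Graph Guided Multi-task Lasso with Exponentially Many Dependent Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. derived the limit law of the two-graph guided multi-task lasso for $J$ variants and $K$ traits, both fixed, under Gaussian white noise. We prove finite-sample versions in which $K$ may be exponentially large and the noise may be non-Gaussian and arbitrarily dependent across traits. The $n$ subjects are independent, the signed graphs are non-random, and the design is fixed with full column rank.

Over all rectangles, in a Lévy distance, the Gaussian-noise approximation is valid when $\log^5(JK)=o(n)$ and the total penalty on each coefficient is $o(n/\log^{5/2}(JK))$. This assumes bounded design entries, sub-Gaussian noise and a stability condition, which holds for all graphs if the Gram matrix is uniformly diagonally dominant.

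For smooth averages of the coefficients, the approximation is valid when $\log(JK)=o(n)$, for all graphs and all tuning parameters. This assumes bounded fourth moments and a Gram matrix with bounded absolute row sums and bounded inverse. That range is sharp. With a general $\ell_1$ analysis penalty in place of the graph penalty, the approximation can fail even when $K<n$.

## 1 Introduction

An eQTL study typically measures far more expression traits than subjects. The traits are dependent, and their errors are rarely Gaussian. The two-graph guided multi-task lasso of Chen et al. [1] was designed for such studies. Its distribution theory [1, Theorem 4.1] follows Knight and Fu [2] and the one-graph result of [3]: the scaled error converges to the minimizer of a convex function with a Gaussian linear term. That theorem keeps the number of traits fixed and assumes Gaussian white noise.

Later work has extended it in several directions. Hejný et al. [4] proved convergence of the sparsity and fusion patterns. Lin, Zeng and Zhang [5] allowed non-Gaussian noise correlated across tasks in a related graph-guided model. Both keep the dimension fixed. The high-dimensional characterizations in [6, 7, 8] use Gaussian or independent-entry random designs. Imaizumi and Otsu [9] approximated M-estimators under entropy conditions on the criterion.

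Exponential dimension with arbitrary dependence is the subject of the central limit theory begun in [10]; see [11, 12] for recent sharp results. That theory bounds the probability that a *sum* lies in a rectangle. It does not apply directly here, because the inverse image of a rectangle under a fused lasso map need not even be convex.

We show that the graph structure of the penalty makes a comparable theory possible for the estimator itself. No debiasing or sparsity is needed, and the penalty may affect the limit. Theorem 4.1 treats rectangles, under conditions on stability and on the size of the penalty. Theorem 4.4 treats averages for well-conditioned designs, in the optimal range $\log(JK)=o(n)$. To our knowledge, these are the first such approximations for a graph-fused estimator with exponentially many arbitrarily dependent responses.

Section 2 sets up the model, and Section 3 gives two tools. Section 4 states the main results and Section 5 gives counterexamples. Section 6 concludes. Proofs are in the appendix.

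## 2 Model

Let $Y=XB+E$, where $X\in\mathbb R^{n\times J}$ is non-random with rows $x_i$. The rows $\varepsilon_i\in\mathbb R^K$ of $E$ are independent and centered, with finite fourth moments. Their laws may differ, and their covariances may be singular. The estimator $\hat B$ of [1] minimizes
$$
\|Y-XB\|_F^2+\lambda\sum_{j,k}|b_{jk}|
+\gamma_1\sum_{(m,l)\in E_1}w_{ml}\sum_j|b_{jm}-s_{ml}b_{jl}|
+\gamma_2\sum_{(f,g)\in E_2}w_{fg}\sum_k|b_{fk}-s_{fg}b_{gk}|.
$$
Here $E_1$ and $E_2$ are the edges of the trait and feature graphs, with nonnegative weights $w$ and signs $s$. We take them to be non-random, and return to estimated weights and signs in Section 4. Except in Corollary 4.3, $C_n=X^TX/n$ is positive definite.

We identify $J\times K$ matrices with vectors in $\mathbb R^p$, where $p=JK$, and write $1_v$ for the standard basis vectors. Put $\ell=\log(3p)$ and assume $\ell\le n$. The symbol $|\cdot|_q$ denotes an entrywise norm, also for matrices, while $\|A\|_\infty$ is the largest absolute row sum. The relation $\lesssim$ hides an absolute constant.

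Let $Q$ be the operator $U\mapsto C_nU$, and define
$$
T(z)=\arg\min_u\Big\{\tfrac12u^TQu-z^Tu+f(u)\Big\},\qquad
f(u)=\sum_e c_e\,|d_e^T(u+\sqrt nB)|. \tag{1}
$$
The index $e$ runs over the absolute values in the penalty, and $c_e$ is the coefficient of that term divided by $2\sqrt n$. Every $d_e$ has the form $1_v$ or $1_v\pm1_w$. This is the only property of the penalty used in Theorems 4.1 and 4.4. A change of variables gives
$$
\hat U:=\sqrt n(\hat B-B)=T(S),\qquad S=n^{-1/2}\sum_i\xi_i,\qquad \xi_i=x_i\varepsilon_i^T.
$$
Let $Z$ be centered Gaussian with the covariance of $S$, and put $U^*=T(Z)$. This is the scaled error under Gaussian noise with the same covariances.

Three quantities enter the bounds. The first measures the noise:
$$
\Delta=\nu^2\sqrt{\frac\ell n}+M^2\,\frac\ell n\log\frac{en}\ell,\qquad
\nu^4=\max_v\frac1n\sum_i\mathbb E\xi_{iv}^4,\qquad M^4=\mathbb E\max_{i,v}\xi_{iv}^4 .
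$$
The second measures the penalty. If $D_1,D_2$ are the largest weighted degrees of the two graphs, then for every coordinate $v$,
$$
\sum_{e:\,(d_e)_v\ne0}c_e\le\Gamma:=\frac{\lambda+\gamma_1D_1+\gamma_2D_2}{2\sqrt n}.
$$
The third measures stability. With $\mathcal L=\{\sum_ea_ed_ed_e^T:a_e\ge0\}$, set
$$
\kappa_0=\sup_{L\in\mathcal L}\|(Q+L)^{-1}\|_\infty,\qquad \kappa=1+(1+\|C_n\|_\infty)\kappa_0 .
$$
There are two simple bounds on $\kappa_0$.

- If $C_n$ is diagonally dominant with margin $\alpha>0$, then $\kappa_0\le1/\alpha$ for **every** pair of graphs. Indeed, adding $L$ preserves the margin, so $|(Q+L)u|_\infty\ge\alpha|u|_\infty$.
- For **every** design, $\kappa_0\le\sqrt{JK_0}/\lambda_{\min}(C_n)$, where $K_0$ is the size of the largest component of the trait graph. Indeed, $Q+L$ is block diagonal with blocks of size at most $JK_0$.

## 3 Smoothing

The map $T$ is not differentiable. For $\eta>0$, replace each absolute value in (1) by
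$$\psi(t)=\eta\log(2\cosh(t/\eta)),$$
and call the resulting penalty and solution map $f_\eta$ and $T_\eta$.

**Lemma 3.1.** *For all $z$ and $v$:*

(a) $\|DT_\eta(z)\|_\infty\le\kappa_0$*, and $T$ is $\kappa_0$-Lipschitz for $|\cdot|_\infty$;*

(b) $|T_\eta(z)-T(z)|_\infty\le4\kappa\sqrt{\eta\Gamma\ell}$;

(c) $|\nabla^2T_{\eta,v}(z)|_1\le4\kappa^3\ell/\eta$.

Part (c) bounds a sum of $p^2$ second derivatives with only a logarithm of $p$. Its proof adapts the entropy method for random walks of [13]. A related use of entropy is the localization of electrical flows [14].

The second tool is a central limit theorem that requires no third derivative.

**Lemma 3.2.** *Let $\xi_i$ be any independent centered vectors in $\mathbb R^p$, with $S,Z,\nu,\Delta$ as above. Let $F\in C^2(\mathbb R^p)$. Suppose that at each point $\nabla^2F=H_1+H_2$, with $|H_1|_1\le\alpha$ and $\|H_2\|_{\rm op}\le\alpha'/p$. Then*
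$$|\mathbb EF(S)-\mathbb EF(Z)|\lesssim\alpha\Delta+\alpha'\nu^2 .$$

The proof combines randomized Lindeberg replacement [15] with multipliers that have a Stein kernel, a scheme used for maxima in [16, 17]. Here we write the replacement error exactly as a Hessian paired with a centered sum.

## 4 Asymptotic Properties

For a closed rectangle $R\subset\mathbb R^p$, let $R^\delta$ be its closed $\delta$-neighborhood for $|\cdot|_\infty$. Let $\rho(U,U')$ be the infimum of all $\delta>0$ such that, for every $R$,
$$
\mathbb P(U\in R)\le\mathbb P(U'\in R^\delta)+\delta,\qquad
\mathbb P(U'\in R)\le\mathbb P(U\in R^\delta)+\delta .
$$
In fixed dimension, $\rho$ metrizes weak convergence. In any dimension, it controls the joint distribution function of every set of coordinates and the law of the largest error.

**Theorem 4.1.** *For all $n,J,K$ with $\ell\le n$, all $B$, all graphs and all tuning parameters,*
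$$
\rho(\hat U,U^*)\lesssim\delta_n:=(\kappa^2\ell\Delta)^{1/3}+(\kappa^5\Gamma\ell^2\Delta)^{1/4}.
$$

For example, suppose that $\kappa$, the entries of $X$ and the sub-Gaussian norms of the entries of $E$ are bounded. Then $\nu=O(1)$ and $M^2=O(\ell+\log n)$. For $\ell^5\le n$ this gives $\Delta=O(\sqrt{\ell/n})$, so
$$
\rho(\hat U,U^*)=O\Big((\ell^3/n)^{1/6}+(\Gamma^2\ell^5/n)^{1/8}\Big). \tag{2}
$$
The error vanishes if $\ell^5=o(n)$ and $\lambda+\gamma_1D_1+\gamma_2D_2=o(n/\ell^{5/2})$. Penalties much larger than the order $\sqrt n$ considered in [1] are therefore allowed.

To obtain the form used in [1], define
$$
V_n(u)=-2Z^Tu+u^TQu
+2\sum_{e:\,d_e^TB\ne0}c_e\,\mathrm{sign}(d_e^TB)\,d_e^Tu
+2\sum_{e:\,d_e^TB=0}c_e|d_e^Tu| .
$$
This is the function $V$ of [1, (13)], with finite-sample parameters and a general noise covariance.

**Corollary 4.2.** *Let $\beta$ be the smallest nonzero $|d_e^TB|$, or $\infty$ if there is none. Then*
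$$
\rho\big(\sqrt n(\hat B-B),\ \arg\min V_n\big)\lesssim\delta_n+\frac{\kappa(\nu\sqrt\ell+\Gamma)}{\sqrt n\,\beta}.
$$
*For Gaussian noise the term $\delta_n$ can be omitted.*

For fixed $J,K$ and fixed signs, this recovers [1, Theorem 4.1], because the minimizer is continuous in $(Z,C_n,c_e)$.

**Estimated weights and signs.** If the signs are estimated, the two bounds increase by at most the probability that some sign differs from its target.

More generally, let $\tilde U$ be the scaled error computed with data-dependent coefficients $\hat c_e\ge0$. List both signs of each edge, and give unused terms coefficient zero. The optimality condition gives $\tilde U=T(S-\sum_e(\hat c_e-c_e)\sigma_ed_e)$ for some $|\sigma_e|\le1$. By Lemma 3.1(a),
$$
|\tilde U-\hat U|_\infty\le\kappa_0\max_v\sum_{e:\,(d_e)_v\ne0}|\hat c_e-c_e|.
$$
Thus the approximation persists whenever the right side tends to zero in probability.

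Under an irrepresentability condition, the primal-dual witness argument [18] also permits $J>n$.

**Corollary 4.3.** *Allow $C_n$ to be singular. Let $A$ contain the indices of the nonzero rows of $B$, and let $(C_n)_{AA}$ be invertible. Suppose*
$$
\mu:=\frac{\lambda-\gamma_2D_2}{2\sqrt n}-\iota\Gamma>0,\qquad \iota=\|(C_n)_{A^cA}(C_n)_{AA}^{-1}\|_\infty .
$$
*Compute $\kappa$ for problem (1) with the rows outside $A$ fixed at zero. Then, for any choice of minimizers,*
$$\rho(\hat U,U^*)\lesssim\delta_n+\mathbb P(2|S|_\infty\ge\mu)+\mathbb P(2|Z|_\infty\ge\mu).$$

In the setting of (2), suppose $\mu$ is a sufficiently large multiple of $\sqrt\ell$ and $\Gamma=O(\sqrt\ell)$. The error then vanishes when $p\to\infty$ and $\ell^6=o(n)$.

For averages, neither $\kappa$ nor $\Gamma$ is needed. Let
$$\mathcal G=\{g\in C^2(\mathbb R^p):\ |\nabla g|_\infty\le1/p,\ \ \|\nabla^2g\|_\infty\le1/p\}.$$
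This class contains $\frac12\varphi(p^{-1}\sum_vg_v(u_v))$ whenever the first two derivatives of $\varphi$ and of each $g_v$ are bounded by one. It therefore tests the whole law of an average loss, which need not concentrate when the traits are dependent.

**Theorem 4.4.** *Let $\Lambda\ge1$, and suppose that $\lambda_{\min}(C_n)\ge1/\Lambda$, $\|C_n\|_\infty\le\Lambda$ and $\nu\le\Lambda$. There is a constant $c_\Lambda$, depending only on $\Lambda$, such that for all $B$, all graphs and all tuning parameters,*
$$
\sup_{g\in\mathcal G}|\mathbb Eg(\hat U)-\mathbb Eg(U^*)|\le c_\Lambda\Big(\frac{\log(3JK)}n\Big)^{1/(64\Lambda^2)} .
$$

## 5 Counterexamples

The range $\log(JK)=o(n)$ in Theorem 4.4 cannot be enlarged, and it depends on the graph form of the penalty.

**Proposition 5.1.** *Fix $\epsilon\in(0,1)$. In each of the following cases there is a sequence of models with $n\to\infty$, $J=1$, $C_n=1$, $B=0$ and i.i.d. noise rows with entries $\pm1$, along which both $\rho(\hat U,U^*)$ and the supremum in Theorem 4.4 stay bounded away from zero.*

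(a) *The estimator is the graph-guided lasso, and $\log K\le\epsilon n$.*

(b) *The penalty in (1) is replaced by $\tau|Ou|_1$, with $\tau>0$ and $O$ orthogonal, and $K\le\epsilon n$.*

The solution map in (b) is 1-Lipschitz in Euclidean norm. Hence Theorem 4.4 cannot be obtained by coupling $S$ with $Z$ and using Lipschitz continuity alone.

## 6 Conclusions

Under the conditions of Section 4, the Gaussian description of the two-graph lasso remains valid with exponentially many dependent, non-Gaussian traits. For averages we have found the exact range of dimensions. We do not claim that the rates, or the power $\ell^5$ for rectangles, are optimal. Our bounds allow a small enlargement of the rectangle, so they do not address exact support recovery. The case $J>n$ is covered only under the condition of Corollary 4.3.

## Appendix: proofs

### An entropy bound

**Lemma A.1.** *Let $L=\sum_ea_ed_ed_e^T\in\mathcal L$ and $G=(I+L)^{-1}$. Then $\|G\|_\infty\le1$, and for every coordinate $x$,*
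$$\sum_ea_e\,|(Gd_e)_x|\,|Gd_e|_1^2\le2\ell .$$

*Proof.* We remove the signs by building a weighted graph on $\{1,\dots,p\}\times\{\pm\}$.

- For $d_e=1_v-s1_w$, join $(v,+)$ to $(w,s)$ and $(v,-)$ to $(w,-s)$, each with weight $a_e$.
- For $d_e=1_v$, join $(v,+)$ to $(v,-)$ with weight $a_e/2$.

Let $\tilde a$ denote the weights and $\tilde L$ the Laplacian. On functions that are odd in the sign, $\tilde L$ acts as $L$.

The matrix $P=(I+\tilde L)^{-1}$ is symmetric, stochastic and invariant under reversing all signs. Its row $P_\omega$ is positive exactly on the component of $\omega$. Moreover,
$$G_{vw}=P_{(v,+)}(w,+)-P_{(v,+)}(w,-), \tag{3}$$
which gives $\|G\|_\infty\le1$.

Let $h(\omega)\le\log(2p)$ be the entropy of $P_\omega$. For adjacent $\omega,\omega'$,
$$
\mathrm{KL}(P_{\omega'}\|P_\omega)=h(\omega)-h(\omega')+\langle P_\omega-P_{\omega'},\log P_\omega\rangle .
$$
The identity $(I+\tilde L)P=I$ says that $\sum_{\omega'}\tilde a_{\omega\omega'}(P_\omega-P_{\omega'})=1_\omega-P_\omega$. Therefore
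$$
\sum_{\omega'}\tilde a_{\omega\omega'}\mathrm{KL}(P_{\omega'}\|P_\omega)
=(\tilde Lh)(\omega)+h(\omega)+\log P_\omega(\omega)\le((I+\tilde L)h)(\omega).
$$
Put $o=(x,+)$, multiply by $P_o(\omega)$ and sum over $\omega$. The right side becomes $h(o)\le\ell$. Pinsker's inequality then gives
$$
\sum_{\text{edges }\{\omega,\omega'\}}\tilde a_{\omega\omega'}\big(P_o(\omega)+P_o(\omega')\big)\,|P_\omega-P_{\omega'}|_1^2\le2\ell . \tag{4}
$$

Let $\{\omega,\omega'\}$ be an edge created by $e$. By (3), $|Gd_e|_1\le|P_\omega-P_{\omega'}|_1$, with an additional factor $1/2$ on the right if $d_e=1_v$. Also by (3), $|(Gd_e)_x|$ is at most the sum of $P_o$ over the endpoints of the one or two edges created by $e$. So the sum in the lemma is at most the left side of (4). □

### Proof of Lemma 3.1

*Proof.* The function $\psi$ is smooth and convex, with
$$|t|\le\psi(t)\le|t|+\eta,\qquad|\psi'''|\le2\psi''/\eta .$$
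Write $u=T_\eta(z)$, $t_e=d_e^T(u+\sqrt nB)$, $a_e=c_e\psi''(t_e)$ and $L=\sum_ea_ed_ed_e^T$.

(a) Differentiating $Qu+\nabla f_\eta(u)=z$ gives $DT_\eta(z)=W:=(Q+L)^{-1}$, and $\|W\|_\infty\le\kappa_0$. As $\eta\to0$, $f_\eta\to f$ uniformly, so $T_\eta\to T$ by strong convexity. The Lipschitz bound passes to the limit.

(b) Put $y=\nabla f_\eta(u)$. Let $u^\circ$ minimize $\frac12|\cdot-u-y|_2^2+f$, and let $h=u-u^\circ$. Then $y+h\in\partial f(u^\circ)$, which means that $u^\circ=T(z+(I-Q)h)$. By (a),
$$|u-T(z)|_\infty\le|h|_\infty+\kappa_0|(I-Q)h|_\infty\le\kappa|h|_\infty . \tag{5}$$

Let $t_e^\circ=t_e-d_e^Th$. For some subgradients $\sigma_e$ of $|\cdot|$ at $t_e^\circ$,
$$h=\sum_ec_e(\sigma_e-\psi'(t_e))\,d_e. \tag{6}$$
Convexity of $|\cdot|$ and of $\psi$ gives
$$
(\sigma_e-\psi'(t_e))\,d_e^Th\le|t_e|-|t_e^\circ|+\psi(t_e^\circ)-\psi(t_e)\le\eta .
$$
Let $q=\lceil\ell\rceil$, and take powers of $h$ coordinatewise. Since $t^{2q-1}$ is odd, the mean value theorem gives $d_e^Th^{2q-1}=\theta_e\,d_e^Th$ with
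$$0\le\theta_e\le(2q-1)\sum_{v:\,(d_e)_v\ne0}h_v^{2q-2}.$$
Pair (6) with $h^{2q-1}$ and use Hölder's inequality:
$$
|h|_{2q}^{2q}\le2q\eta\Gamma\sum_vh_v^{2q-2}\le2q\eta\Gamma\,p^{1/q}|h|_{2q}^{2q-2}.
$$
Since $q\le2\ell$ and $p^{1/q}\le3$, we obtain $|h|_\infty^2\le12\eta\Gamma\ell$. With (5), this proves (b).

(c) A second differentiation gives
$$
\nabla^2T_{\eta,v}(z)=-\sum_ec_e\psi'''(t_e)\,(Wd_e)_v\,(Wd_e)(Wd_e)^T .
$$
We have $W=NG$, where $G=(I+L)^{-1}$ and $N=I+W(I-Q)$. Because $W$ and $Q$ are symmetric, both $\|N\|_\infty$ and $\|N^T\|_\infty$ are at most $\kappa$. In particular, $|Wd_e|_1\le\kappa|Gd_e|_1$. Lemma A.1 now yields
$$
|\nabla^2T_{\eta,v}(z)|_1\le\frac{2\kappa^2}\eta\sum_x|N_{vx}|\sum_ea_e|(Gd_e)_x|\,|Gd_e|_1^2\le\frac{4\kappa^3\ell}\eta . \qquad\square
$$

### Proof of Lemma 3.2

*Proof.* We use the following maximal inequality [19, Lemma 8]. For independent random vectors $W_i\in\mathbb R^q$ with $q\ge2$,
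$$
\mathbb E\Big|\sum_i(W_i-\mathbb EW_i)\Big|_\infty\lesssim
\Big(\log q\,\max_j\sum_i\mathbb EW_{ij}^2\Big)^{1/2}
+\Big(\mathbb E\max_i|W_i|_\infty^2\Big)^{1/2}\log q . \tag{7}
$$
By hypothesis, for every point $x$ and matrix $A$,
$$|\langle\nabla^2F(x),A\rangle|\le\alpha|A|_\infty+\alpha'\|A\|_*/p, \tag{8}$$
where $\|\cdot\|_*$ is the nuclear norm. The Hessian of $F$ is bounded, which justifies the differentiations below.

Put $y_i=\xi_i/\sqrt n$. Let the $m_i$ be uniform on $[0,\sqrt3]$, independent of each other and of everything else, so that $\mathbb Em_i^2=1$. We compare both $S$ and $Z$ with $S_1=\sum_im_iy_i$.

*Step 1: from $S$ to $S_1$.* For $0\le r\le\sqrt3$, define
$$k(r)=\sqrt3\,\big(\mathbb E(m_1-r)_+-(1-r)_+\big).$$
Then $|k|\le2$ and $\mathbb Ek(m_1)=(\mathbb Em_1^2-1)/2=0$.

For fixed $x$, the function $\phi(s)=\mathbb EF(x+sy_i)$ has $\phi'(0)=0$. Hence $\phi(s)=\phi(0)+\int_0^{\sqrt3}(s-r)_+\phi''(r)\,dr$ on $[0,\sqrt3]$. It follows that
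$$
\mathbb EF(x+m_iy_i)-\mathbb EF(x+y_i)=\mathbb E\big[k(m_i)\,y_i^T\nabla^2F(x+m_iy_i)\,y_i\big]. \tag{9}
$$

Let the $b_i$ be independent Bernoulli$(t)$ variables, and set $S_t=\sum_i(b_im_i+1-b_i)y_i$. For $0<t<1$, differentiate the product measure and apply (9) conditionally on the other summands:
$$
\frac d{dt}\mathbb EF(S_t)=\mathbb E\langle\nabla^2F(S_t),A_t\rangle,\qquad
A_t=\frac1t\sum_ib_ik(m_i)\,y_iy_i^T .
$$
The summands of $A_t$ are independent and centered. The triangle inequality gives $\mathbb E\|A_t\|_*\le2p\nu^2$ and $\mathbb E|A_t|_\infty\le2M^2$. Combining the latter with (7),
$$
\mathbb E|A_t|_\infty\lesssim\nu^2\sqrt{\frac\ell{nt}}+M^2\min\Big\{1,\frac\ell{nt}\Big\}.
$$
The integral of the right side over $(0,1)$ is at most $2\Delta$. By (8), $|\mathbb EF(S)-\mathbb EF(S_1)|\lesssim\alpha\Delta+\alpha'\nu^2$.

*Step 2: from $S_1$ to $Z$.* Let $\tau(r)=(3-r^2)/2$, so that $\mathbb E\tau(m_i)=1$. If $\phi\in C^1$ and $\phi(0)=0$, integration by parts gives $\mathbb E[m_i\phi(m_i)]=\mathbb E[\tau(m_i)\phi'(m_i)]$.

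Apply this to $\phi(s)=\mathbb E\,y_i^T\Psi(x+sy_i)$, where $\Psi$ is a $C^1$ vector field with bounded derivative. Conditioning on the other summands and summing over $i$ gives
$$
\mathbb E\,S_1^T\Psi(S_1)=\mathbb E\langle D\Psi(S_1),A'\rangle,\qquad A'=\sum_i\tau(m_i)\,y_iy_i^T .
$$
Here $\mathbb EA'=\mathrm{Cov}(Z)$. Take $Z$ independent of all other variables, and let $Z_t=\sqrt t\,S_1+\sqrt{1-t}\,Z$. The last identity and Gaussian integration by parts give
$$
\frac d{dt}\mathbb EF(Z_t)=\tfrac12\,\mathbb E\langle\nabla^2F(Z_t),A'-\mathbb EA'\rangle .
$$
By (7), $\mathbb E|A'-\mathbb EA'|_\infty\lesssim\Delta$. Also $\mathbb E\|A'-\mathbb EA'\|_*\le2p\nu^2$. Applying (8) and integrating finishes the proof. □

### Proof of Theorem 4.1

*Proof.* By monotone convergence, it suffices to treat bounded rectangles $R=\prod_v[a_v,b_v]$. Let
$$m(u)=\max_v\max\{u_v-b_v,\ a_v-u_v\},$$
so that $R^\delta=\{m\le\delta\}$. Fix $\delta>0$ and put
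$$
\bar m(u)=\frac\delta\ell\log\sum_v\Big(e^{\ell(u_v-b_v)/\delta}+e^{\ell(a_v-u_v)/\delta}\Big).
$$
Then $m\le\bar m\le m+\delta$, $|\nabla\bar m|_1\le1$ and $|\nabla^2\bar m|_1\le2\ell/\delta$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,2]$ and zero on $[3,\infty)$. The function $g=\chi(\bar m/\delta)$ satisfies $|\nabla g|_1\lesssim1/\delta$ and $|\nabla^2g|_1\lesssim\ell/\delta^2$.

Choose $\eta$ so that $4\kappa\sqrt{\eta\Gamma\ell}=\delta$. (If $\Gamma=0$, then $T_\eta=T$ is linear and any $\eta$ will do.) Let $F=g\circ T_\eta$. By Lemma 3.1(b),
$$\mathbb I(T(z)\in R)\le F(z)\le\mathbb I(T(z)\in R^{4\delta}).$$
The chain rule and Lemma 3.1(a,c) give
$$
|\nabla^2F|_1\le\kappa^2|\nabla^2g|_1+|\nabla g|_1\max_v|\nabla^2T_{\eta,v}|_1
\lesssim\frac{\kappa^2\ell}{\delta^2}+\frac{\kappa^5\Gamma\ell^2}{\delta^3}.
$$
Lemma 3.2 with $\alpha'=0$ therefore yields
$$
\mathbb P(\hat U\in R)-\mathbb P(U^*\in R^{4\delta})\lesssim\frac{\kappa^2\ell\Delta}{\delta^2}+\frac{\kappa^5\Gamma\ell^2\Delta}{\delta^3}.
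$$
The same bound holds with $\hat U$ and $U^*$ exchanged. At $\delta=\delta_n$, the right side is at most $2\delta_n$. □

### Proof of Corollary 4.2

*Proof.* Let $U^\circ=\arg\min V_n$. Its optimality condition is $QU^\circ=Z-y$ with $|y|_\infty\le\Gamma$. Every coordinate of $Z$ has variance at most $\nu^2$, so
$$\mathbb E|U^\circ|_\infty\le\kappa(\nu\sqrt{2\ell}+\Gamma).$$
On the open set $\{|u|_\infty<\sqrt n\beta/2\}$, the function $V_n/2$ differs by a constant from the objective in (1) at $z=Z$. If $U^\circ$ lies in this set, it is a local minimizer of that strictly convex objective, and so equals $U^*$. By Markov's inequality,
$$\rho(U^*,U^\circ)\le\mathbb P(U^*\ne U^\circ)\le\frac{2\kappa(\nu\sqrt{2\ell}+\Gamma)}{\sqrt n\beta}.$$
Now use Theorem 4.1 and the triangle inequality for $\rho$. For Gaussian noise, $\hat U$ and $U^*$ have the same law. □

### Proof of Corollary 4.3

*Proof.* The restricted problem has the form (1), since an edge leaving $A$ becomes a term with one coordinate. Let $u$ be its solution at $z$, extended by zero. Then $(C_n)_{AA}u_A=z_A-y_A$ with $|y_A|_\infty\le\Gamma$, so
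$$|(z-Qu)_{A^c}|_\infty\le(1+\iota)|z|_\infty+\iota\Gamma .$$
Keep the subgradients of the terms that touch $A$, and choose subgradient zero for the fusion terms inside $A^c$. At a coordinate outside $A$, the fusion terms then contribute at most $\gamma_2D_2/(2\sqrt n)$.

The condition $\mu>0$ forces $\iota<1$. Hence, if $2|z|_\infty<\mu$, the remaining optimality conditions hold with lasso subgradients strictly inside $(-1,1)$. Every minimizer of the full problem then vanishes outside $A$, and so equals $u$.

Apply this at $z=S$ and $z=Z$, and apply Theorem 4.1 to the restricted problem. Restriction does not increase $\ell$, $\Gamma$ or $\Delta$. □

### Proof of Theorem 4.4

*Proof.* We perturb the optimal value, as is usual in universality arguments [20], and expand its Hessian in a Neumann series, as in Meyers' method [21]. In this proof, implicit constants depend only on $\Lambda$. Put $x=\ell/n\le1$ and fix $g\in\mathcal G$.

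*Step 1: truncation.* Let $R=x^{-1/8}$, and let $\xi'_{iv}$ be $\xi_{iv}\mathbb I(|\xi_{iv}|\le R)$ minus its mean. Set $S'=n^{-1/2}\sum_i\xi_i'$, and take $(Z,Z')$ centered Gaussian with the covariance of $(S,S')$. Then
$$\mathbb E|Z-Z'|_2^2=\mathbb E|S-S'|_2^2\le p\nu^4/R^2 .$$
The map $g\circ T$ is $(\Lambda/\sqrt p)$-Lipschitz in Euclidean norm. Replacing $S,Z$ by $S',Z'$ therefore costs $O(x^{1/8})$. The truncated vectors have $\nu'\le2\nu$ and $M'\le2R$, so $\Delta'\lesssim R^2\sqrt x=x^{1/4}$.

*Step 2: the perturbed value.* For $0\le s\le1/(2\Lambda)$, let
$$
\Phi_s(z)=\frac1p\max_u\Big\{z^Tu-\tfrac12u^TQu-f_\eta(u)+sp\,g(u)\Big\}.
$$
At $s=0$ the objective is $(1/\Lambda)$-strongly concave, and $|\nabla g|_2\le p^{-1/2}$. Hence
$$0\le\Phi_s(z)-\Phi_0(z)-s\,g(T_\eta(z))\le\Lambda s^2/2 . \tag{10}$$

At every $u$, the symmetric matrix $Q_s=Q-sp\nabla^2g(u)$ has spectrum in $[1/(2\Lambda),2\Lambda]$, and $\|Q_s\|_\infty\le2\Lambda$. The objective is thus strongly concave. By the implicit function theorem, $\Phi_s\in C^2$ and
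$$\nabla^2\Phi_s=p^{-1}(Q_s+L)^{-1},$$
where $Q_s$ and $L=\nabla^2f_\eta\in\mathcal L$ are evaluated at the maximizer.

*Step 3: splitting the Hessian.* Put $A=I-Q_s/(2\Lambda)$ and $G=(I+L/(2\Lambda))^{-1}$. Then
$$\|A\|_{\rm op}\le1-\frac1{4\Lambda^2},\qquad\|A\|_\infty\le2,\qquad\|G\|_{\rm op}\le1,\qquad\|G\|_\infty\le1,$$
where the last bound comes from Lemma A.1. Expand
$$(Q_s+L)^{-1}=\frac1{2\Lambda}\sum_{r\ge0}(GA)^rG .$$
Bound the first $N$ terms in $\|\cdot\|_\infty$ and the rest in operator norm. This shows that $\Phi_s$ satisfies the hypothesis of Lemma 3.2 with
$$\alpha=2^N,\qquad\alpha'=2\Lambda e^{-N/(4\Lambda^2)}.$$
Taking $N=\lfloor\frac18\log_2(1/x)\rfloor$ gives
$$|\mathbb E\Phi_s(S')-\mathbb E\Phi_s(Z')|\lesssim x^{1/8}+x^{1/(32\Lambda^2)}\lesssim x^{1/(32\Lambda^2)} .$$
Use this at $s$ and at $0$ in (10):
$$|\mathbb Eg(T_\eta(S'))-\mathbb Eg(T_\eta(Z'))|\lesssim s+x^{1/(32\Lambda^2)}/s .$$
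Choose $s=x^{1/(64\Lambda^2)}/(2\Lambda)$. The bound does not involve $\eta$, and $T_\eta\to T$ uniformly by Lemma 3.1(b). Letting $\eta\to0$ and adding the truncation error proves the theorem. □

### Proof of Proposition 5.1

*Proof.* Let $N\to\infty$ through powers of two, let $n=\lceil N/\epsilon\rceil$, and let $X$ be a column of ones. For a $K\times N$ matrix $H$ with entries $\pm1$, let $\varepsilon_i$ be $\sigma_i$ times column $I_i$ of $H$. Here the signs $\sigma_i$ and the indices $I_i\in\{1,\dots,N\}$ are independent and uniform. Then
$$
S=\frac{Hy}{\sqrt N},\qquad y_j=\sqrt{\frac Nn}\sum_{i:\,I_i=j}\sigma_i,\qquad Z\overset d=\frac{H\zeta}{\sqrt N},
$$
where $\zeta$ is standard Gaussian in $\mathbb R^N$. Let $\vartheta$ be coordinatewise soft thresholding at a level $\tau>0$, to be chosen. In both cases we arrange that
$$T(Hy/\sqrt N)=H\vartheta(y)/\sqrt N\quad\text{for all }y\in\mathbb R^N. \tag{11}$$

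For (b), let $H$ be an $N\times N$ Hadamard matrix and $O=H^T/\sqrt N$. Then (11) follows by an orthogonal change of variables.

For (a), let the rows of $H$ be all $k\in\{\pm1\}^N$. Take the hypercube as the trait graph, with unit weights and positive signs. These signs agree with the correlations of adjacent traits, which equal $1-2/N$. Set $\lambda=0$ and $\gamma_1=2\tau\sqrt{n/N}$, so that every edge has $c_e=\tau/\sqrt N$.

Let $u=H\vartheta(y)/\sqrt N$. If $k'$ differs from $k$ only in position $j$, then $u_k-u_{k'}=2k_j\vartheta(y_j)/\sqrt N$. The number $k_j(y_j-\vartheta(y_j))/\tau$ is a subgradient of $|\cdot|$ at this difference, and it changes sign when $k$ and $k'$ are exchanged. Multiplying by $c_e$ and summing over $j$ gives $(Hy/\sqrt N)_k-u_k$. This is the optimality condition, so (11) holds.

The $y_j$ are exchangeable, and their moments of every order stay bounded. The pair $(y_1,y_2)$ converges to two independent copies of
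$$y_\infty=\sqrt\epsilon\sum_{i=1}^{\Pi}\sigma_i,$$
where $\Pi$ is an independent Poisson variable with mean $1/\epsilon$. Consequently, in probability,
$$\frac1N\sum_j\vartheta(y_j)^2\to v:=\mathbb E(|y_\infty|-\tau)_+^2,\qquad \frac1{N^2}\sum_j\vartheta(y_j)^4\to0 .$$
Given their absolute values, the $y_j$ have independent symmetric signs. By (11) and Lyapunov's theorem, all coordinates of $\hat U$ have the same law, and it converges to $\mathcal N(0,v)$. Likewise, each coordinate of $U^*$ converges to $\mathcal N(0,v^*)$, where $v^*=\mathbb E(|\zeta_1|-\tau)_+^2$.

The function $\tau\mapsto\mathbb E(|y_\infty|-\tau)_+^2$ determines the law of $|y_\infty|$. That law has an atom at zero, whereas the law of $|\zeta_1|$ does not. So we can choose $\tau>0$ with $v\ne v^*$.

The first coordinates then have different limits, which keeps $\rho(\hat U,U^*)$ away from zero. Finally, $g(u)=K^{-1}\sum_k\cos u_k$ belongs to $\mathcal G$, and
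$$|\mathbb Eg(\hat U)-\mathbb Eg(U^*)|\to|e^{-v/2}-e^{-v^*/2}|>0 . \qquad\square$$
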